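# Bound by width: Shepard's and Miller's laws from finitely many neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

Two laws are often attributed to any system that judges similarity. Shepard's law says that similarity decays exponentially with distance. Miller's law says that good generalization limits how many items can be identified at once. We derive forms of both from one constraint: stimuli are compared through a rectified inner product of $m$ neurons. The encoder is arbitrary, and neither noise nor finite resolution is assumed. On the flat torus of dimension $D\ge2$, resolving distance differences of size $\rho$ takes $\Theta(\rho^{-(D-1)/2})$ neurons. Every symmetric network within a constant factor of this minimum has a similarity function close to a positive mixture of boundedly many exponentials. A Gaussian gradient, or any other fixed smooth non-exponential shape, needs $\Omega(\rho^{-D/2})$ neurons. On every compact stimulus space without ties, $n$-item identification and generalization obey $p_I^n\le C\big(m/n+\sqrt{m(1-p_S)}\big)$. This is sharp for stimuli composed of any fixed number of separable features. On the circle we find the limiting Pareto front exactly: $p_I^n=\min\{1,\sqrt{m(1-p_S)}\}$.

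## 1 Introduction

**Background.** People and large neural networks generalize well, yet both fail when they must keep several objects apart [1]. Frankland et al. [2] proposed that the first fact causes the second, a principle known as Miller's law. Nurisso et al. [3] made it quantitative. They assumed that similarity falls to a noise level beyond a finite *resolution*, and computed the resulting tradeoff for step-shaped and linear similarity functions. They also observed a tradeoff in a small ReLU network, and hypothesized that the constraint behind it is fundamental. Later impossibility results for semantic memory likewise start from a retrieval neighbourhood of positive mass [4].

This leaves two questions. Does a finite network face the tradeoff when no resolution is imposed on it? And what determines its similarity function? Shepard's answer to the second is an exponential [5], which has been derived from Bayesian inference [5, 6], rate–distortion theory [7] and measurement invariance [8]. Each of these derivations needs a prior, a numerical cost or an invariance principle. Gaussian similarity is also widely used [9], and a recent axiomatic treatment leaves the choice between the two undetermined [10].

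**Contribution.** We answer both questions for networks of finite width, including the architecture of [11] that was trained in [3]. We prove:

1. The minimal width for a given discrimination threshold, up to constants, in every dimension $D\ge 2$ (Theorem 1);
2. A converse: symmetric networks of nearly minimal width must follow a mixture of a few exponentials (Theorem 2);
3. A generalization–identification tradeoff for all networks, with no assumption on the shape of their similarity function (Theorem 3);
4. The Pareto front, up to constants for compositional stimuli and with its exact constant on the circle (Theorem 4).

Several ingredients have precedents. Opazo [12] chains pairwise preferences to bound the rank of kernel attention on the Boolean cube. The exponent $(D-1)/2$, and the use of parallel planes and intermediate points, come from Euclidean Steiner spanners and tree covers [13, 14]. Theorem 1 combines these two ideas. The exponent $D/2$ is familiar from max-plus approximation [15]. Garg, Kleinberg and Peng [16] combine rank bounds with Turán's theorem to limit superposition of unstructured features. To our knowledge, Theorems 2–4 are new.

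## 2 Setup

**Stimulus spaces and networks.** A *stimulus space* is a compact metric space $(M,d)$ with a Borel probability measure $\nu$ under which every sphere $\{x:d(x,p)=r\}$, $r\ge0$, has measure zero. Our main example is $\mathbb T^D=\mathbb R^D/\mathbb Z^D$ with the uniform measure. It carries either the Euclidean distance or the *city-block* distance, which adds the circular distances of $D$ separate features. For $D=1$ both give the circle.

**Definition 1.** A *network of width $m$* is a similarity function
$$g(x,p)=\max\{0,K(x,p)\},\qquad K(x,p)=\Phi(x)^\top\Psi(p),$$
where $\Phi,\Psi:M\to\mathbb R^m$ are Borel maps. It is *tied* if $\Phi=\Psi$, and *symmetric* if $g(x,p)=g(p,x)$.

The maps may be computed by encoders of any depth. A bias costs one extra unit. The toy model of [3] is tied, and hence symmetric.

**Measures of identification and generalization.** We use the tasks of [2, 3]. Given items $x_1,\dots,x_n$ and a probe $p$, the network selects $x_i$ with probability $g(x_i,p)/\sum_kg(x_k,p)$ [17]. It guesses uniformly if the denominator vanishes. Items are independent samples from $\nu$.

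The generalization accuracy $p_S$ is the probability of selecting the nearer of two items to an independent probe. The identification accuracy $p_I^n$ is the probability of selecting $x_1$ among $n$ items when $p=x_1$.

**Thresholds and gradients.** On the Euclidean torus, fix a working range $0<r_0<r_1<1/2$.

**Definition 2.** A network has *threshold* $\rho$ if it selects $x$ over $y$ with probability at least $3/4$ whenever
$$r_0\le d(x,p),\qquad d(x,p)+\rho\le d(y,p)\le r_1 .$$
It *follows* a decreasing function $G$ *within $t$* on an interval $I$ if
$$G(r+t)\le g(x,p)\le G(r-t)\qquad\text{whenever } r=d(x,p)\in I .$$

The threshold is the just-noticeable difference of psychophysics. Below, $c,C>0$ denote constants that depend only on the space and on the fixed intervals.

## 3 Theoretical results

**The cost of discrimination.** A lookup table with threshold $\rho$ uses about $\rho^{-D}$ units. Far fewer are enough.

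**Theorem 1 (Minimal width).** *On the Euclidean torus with $D\ge2$, for all small $\rho$, the least width of a network with threshold $\rho$ lies between $c\rho^{-(D-1)/2}$ and $C\rho^{-(D-1)/2}$. A tied network attains the upper bound.*

*Proof.* See Appendix A.2.

**The shape of efficient similarity.** Our first main result describes all symmetric networks that come close to this minimum. It does not assume that $g$ is continuous, or that it depends only on distance.

**Theorem 2 (Shepard's law).** *Consider the Euclidean torus with $D\ge2$ and a compact interval $I\subset(r_0,r_1)$. For all small $\rho$:*

*(a) Every symmetric network with threshold $\rho$ and width $m=L\rho^{-(D-1)/2}$ follows a function*
$$G(r)=\sum_{i=1}^kc_ie^{-\mu_ir},\qquad c_i,\mu_i>0,\tag{1}$$
*with $k\le CL$ terms, within $CL^2\rho\log(1/\rho)$ on $I$.*

*(b) Every function (1) with all $\mu_i\ge C\rho^{-1}\log(1/\rho)$ is followed within $\rho$ on $[r_0,r_1]$ by a tied network with threshold $\rho$ and width at most $Ck\rho^{-(D-1)/2}$.*

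*Proof.* See Appendices A.2 and A.3.

For bounded $L$, the network follows boundedly many exponentials, with a tolerance within a logarithm of its own threshold. Part (b) shows that mixtures cannot be excluded, since each extra exponential costs at most one more copy of the minimal network.

The task itself is ordinal. Replacing $d$ by $d^2$ changes no correct answer and changes thresholds only by constant factors. Width nevertheless distinguishes $e^{-\mu d}$ from $e^{-\mu d^2}$.

**Proposition 1 (Other gradients).** *Let $f\in C^2(0,\infty)$ have $f'>0$ and not be affine on $[r_0,r_1]$. Let $\rho$ be small and $\mu\ge1/\rho$. On the Euclidean torus with $D\ge2$, every network that follows $e^{-\mu f}$ within $\rho$ on $[r_0,r_1]$ has width at least $c_f\rho^{-D/2}$, where $c_f>0$ may depend on $f$.*

*Proof.* See Appendix A.4.

**Processing of multiple stimuli.** Width alone does not limit identification. On the circle, the width-3 network $K(x,p)=\cos 2\pi(x-p)-\cos2\pi\varepsilon$ has $p_I^n\to1$ as $\varepsilon\to0$, for every $n$. A limit appears once the network must also generalize.

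**Theorem 3 (Miller's law).** *Let $M$ be any stimulus space.*

*(a) There is $N=N(M)$ such that every network of width $m$ satisfies, for all $n$,*
$$p_I^n\le \frac{2Nm}{n}+4\sqrt{Nm\,(1-p_S)} .\tag{2}$$

*(b) Fix $n,j\ge1$, $q\in(0,1]$ and $\eta>0$. Any network can be extended by $2j$ units so that $p_I^n\ge q-\eta$, while $p_S$ falls by at most $2q^2/j$.*

*Proof.* See Appendix A.5.

Thus, in every space, identifying a fraction $q$ of items at loads far above the width has a price of order $q^2/m$ in generalization error.

**The Pareto front.** Let $\mathcal P(m,n,\delta)$ be the supremum of $p_I^n$ over networks of width $m$ with $1-p_S\le\delta$.

**Theorem 4 (Pareto front).** *Let $M$ be the city-block torus of any dimension $D\ge1$, or the Euclidean torus with $D=2$. For large $m$, all $n\ge2$ and all $\delta\ge m^{-1-1/(2D)}$,*
$$c\,\min\Big\{1,\frac mn+\sqrt{m\delta}\Big\}\le\mathcal P(m,n,\delta)\le C\,\min\Big\{1,\frac mn+\sqrt{m\delta}\Big\}.\tag{3}$$
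*On the circle, as $m\to\infty$ and $n/m\to\infty$, uniformly over these $\delta$,*
$$\mathcal P(m,n,\delta)=\min\{1,\sqrt{m\delta}\}+o(1).\tag{4}$$

*Proof.* See Appendix A.7.

For $n\gg m$, and $\delta$ in the stated range, the front has three regimes.

**Low error regime.** For $\delta\le m/n^2$, identification is of order $m/n$. The $1/n$ collapse found in [3] therefore occurs with no imposed resolution.

**Medium error regime.** For $m/n^2\le\delta\le1/m$, identification is of order $\sqrt{m\delta}$, whatever the load.

**High error regime.** On the circle, an error slightly above $1/m$ already permits almost perfect identification of any prescribed number of items.

## 4 Neural network implementation

**Exponential tuning.** Given a finite set of centres $\mathcal C\subset M$, let neuron $z\in\mathcal C$ respond with $\Phi_z(x)=e^{-\mu d(x,z)}$. The tied network is
$$g(x,p)=\sum_{z\in\mathcal C}e^{-\mu[d(x,z)+d(z,p)]}.\tag{5}$$
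For large $\mu$ it measures the shortest route from $x$ to $p$ through a centre, as in landmark distance estimation [18]. Distances add along geodesics, so a centre near *any* point of the segment from $x$ to $p$ suffices. Gaussian tuning needs a centre near the *midpoint*. This is why the exponential saves one dimension.

**Proposition 2 (Generalization error).** *For large $m$, some network (5) with $m$ centres attains the middle column below. Every network of width $m$ obeys the right column.*

| Torus | $1-p_S$ at most | $1-p_S$ at least |
|---|---|---|
| Euclidean, $D=2$ | $Cm^{-2}\log m$ | $cm^{-2}$ |
| Euclidean, $D=3$ | $C/m$ | $c/(m\log m)$ |
| Euclidean, $D\ge4$ | $Cm^{-2/(D-1)}$ | $c/m$ |
| City-block, $D\ge1$ | $Cm^{-1-1/D}\log^{D+1}m$ | not addressed |

*Proof.* See Appendix A.6.

**Local inhibition.** Let $T:M\to[0,1]$ be uniformly distributed under $\nu$, and let $B\subset M$ be a Borel set, called a *block*. Two units can add to $K$ the term
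$$\lambda\,\mathbf 1_B(x)\mathbf 1_B(p)\left(2e^{\lambda(T(x)-T(p))}-e^{2\lambda(T(x)-T(p))}\right).\tag{6}$$
Inside the block, as $\lambda\to\infty$, this tends to $+\infty$ if $x=p$, to $0$ if $T(x)<T(p)$, and to $-\infty$ if $T(x)>T(p)$. Every stimulus in the block becomes identifiable, but half of the pairs in the block are silenced. Together, (5) and (6) attain the front (4).

## 5 Discussion

Finite width constrains both the shape of similarity and the capacity for identification. The capacity limit has a simple mechanism. Where similarities are positive, the rectifier is inactive and rank bounds capacity. To exceed that bound, a network must silence some pairs of nearby stimuli, and each such pair is a generalization error.

The importance of this price depends on geometry. On the Euclidean 2-torus, and for any fixed number of separable features, the best error is polynomially smaller than $1/m$. There the price dominates. In Euclidean dimension $D\ge4$, every network already has error at least $c/m$. There, by Theorem 3(b), identification costs only constant factors in width and error.

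**Limitations.** The theorems concern linear or rectified comparison. An exponential applied after the inner product, as in softmax attention, is not covered. Theorem 2 uses a worst-case threshold on a flat torus, at distances bounded away from zero. The constructions use exact arithmetic and a large dynamic range, and (6) uses untied weights. We do not show that training finds these networks.

**Future work.** Three questions remain: (1) whether Theorem 2 has an analogue for the average accuracy $p_S$; (2) the correct exponent in Proposition 2 for $D\ge4$; and (3) the exact front for tied weights.

## References

[1] D. Campbell et al. Understanding the limits of vision language models through the lens of the binding problem. *NeurIPS*, 2024.

[2] S. M. Frankland, T. Webb, R. L. Lewis, J. D. Cohen. No coincidence, George: Processing limits in cognitive function reflect the curse of generalization. PsyArXiv, 2021.

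[3] M. Nurisso et al. Bound by semanticity: universal laws governing the generalization-identification tradeoff. arXiv:2506.14797.

[4] S. R. Barman et al. The price of meaning: Why every semantic memory system forgets. arXiv:2603.27116.

[5] R. N. Shepard. Toward a universal law of generalization for psychological science. *Science* 237, 1987.

[6] J. B. Tenenbaum, T. L. Griffiths. Generalization, similarity, and Bayesian inference. *Behav. Brain Sci.* 24, 2001.

[7] C. R. Sims. Efficient coding explains the universal law of generalization in human perception. *Science* 360, 2018.

[8] S. A. Frank. Measurement invariance explains the universal law of generalization for psychological perception. *PNAS* 115, 2018.

[9] R. M. Nosofsky. Attention, similarity, and the identification–categorization relationship. *J. Exp. Psychol. Gen.* 115, 1986.

[10] D. Miralles. The geometry of behavioural invariance in representational alignment and drift. arXiv:2612.40896.

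[11] N. Elhage et al. Toy models of superposition. arXiv:2209.10652.

[12] V. Opazo. Three tokens force exponential feature rank in nonnegative kernel attention. arXiv:2608.11427.

[13] H. Le, S. Solomon. Truly optimal Euclidean spanners. *FOCS*, 2019.

[14] H.-C. Chang et al. Optimal Euclidean tree covers. arXiv:2403.17754.

[15] S. Gaubert, W. McEneaney, Z. Qu. Curse of dimensionality reduction in max-plus based approximation methods. *CDC*, 2011.

[16] N. Garg, J. Kleinberg, K. Peng. How many features can a language model store under the linear representation hypothesis? arXiv:2602.11246.

[17] R. D. Luce. *Individual Choice Behavior*. Wiley, 1959.

[18] J. Kleinberg, A. Slivkins, T. Wexler. Triangulation and embedding using small sets of beacons. *J. ACM* 56, 2009.

[19] B. Awerbuch, R. Kleinberg. Adaptive routing with end-to-end feedback. *STOC*, 2004.

## A Appendix

### A.1 Technical details

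A matrix of strictly positive values $g(x_i,p_j)$ equals the corresponding matrix of $K$, so its rank is at most $m$. Rescaling rows or columns preserves this bound. We combine it with the Levy–Desplanques theorem: a square matrix is invertible if each diagonal entry exceeds the sum of the absolute values of the other entries in its column.

On the Euclidean torus, a displacement of length at most $1/2$ realizes the distance. We use two elementary estimates. First,
$$\sqrt{r^2+w^2}\ge r+w^2\qquad\text{if }r\ge0\text{ and }\sqrt{r^2+w^2}\le 1/2.\tag{7}$$
Second, suppose $z$ lies within $w$ of the middle third of a shortest segment from $x$ to $p$, of length $r$. Then
$$d(x,z)+d(z,p)\le r+3w^2/r.\tag{8}$$
To see this, apply $|a+v|\le|a|+\langle a,v\rangle/|a|+|v|^2/(2|a|)$ to both parts of the segment. The linear terms cancel.

Write $h=-\log g$. A *profile* on an interval $J$ is a pair $(F,\theta)$, with $F:\mathbb R\to\mathbb R$ continuous and $\theta>0$, such that:

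- $F(r')-F(r)\ge(r'-r)/\theta$ for all $r'\ge r$;
- $F(r-\theta)\le h(x,p)\le F(r+\theta)$ whenever $r=d(x,p)\in J$.

A *ladder of size $k$ in $J'$* consists of reals $s_i,t_i,\alpha_i$, $1\le i\le k$, with all $t_j-s_i\in J'$ and
$$\big[F(t_j-s_i-\theta)-\alpha_j\big]-\big[F(t_i-s_i+\theta)-\alpha_i\big]\ge2|i-j|\qquad(i\ne j).\tag{9}$$

**Lemma 1.** *Let $J'\subset\operatorname{int}J$ be compact intervals in $(0,1/2)$. If a network has a profile $(F,\theta)$ on $J$ with a ladder of size $k$ in $J'$, then $m\ge c_1k\,\theta^{-(D-1)/2}$, where $c_1=c_1(D,J,J')>0$.*

*Proof.* Choose $\eta>0$ such that $\sqrt{r^2+D\eta^2}\in J$ for all $r\in J'$. Choose $A$ such that
$$\Sigma:=\sum_{z\in\mathbb Z^{D-1}\setminus\{0\}}e^{-A|z|^2}\le1/20.$$
Let $V=\sqrt{A\theta}\,\mathbb Z^{D-1}\cap[0,\eta]^{D-1}$, so $|V|\ge(\eta/\sqrt{A\theta})^{D-1}$. Consider the matrix with entries
$$e^{\alpha_j}\,g\big((t_j,v),(s_i,w)\big),$$
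with rows $(j,v)$ and columns $(i,w)$, where $v,w\in V$. All the distances lie in $J$, so the entries are positive and the rank is at most $m$.

Write $v-w=\sqrt{A\theta}\,z$. By (7), the distance is at least $t_j-s_i+A\theta|z|^2$. Hence $h\ge F(t_j-s_i-\theta)+A|z|^2$ for this pair.

Divide each entry by the diagonal entry of its column. For $j\neq i$, the ratio is at most $e^{-2|i-j|-A|z|^2}$ by (9). For $j=i$ and $z\ne0$, the slope condition and $A\ge2$ give $h\ge F(t_i-s_i+\theta)+A|z|^2-2$, so the ratio is at most $e^{2-A|z|^2}$. The off-diagonal ratios therefore sum to at most
$$e^2\Sigma+\frac{2(1+\Sigma)}{e^2-1}<1 .$$
The matrix is invertible, so $m\ge k|V|$. ∎

### A.2 Proof of Theorem 1 and Theorem 2(b)

For triples as in Definition 2, threshold $\rho$ means
$$g(x,p)>0,\qquad g(x,p)\ge3g(y,p).\tag{10}$$
In particular, $g>0$ at all distances in $[r_0,r_1-\rho]$.

**Lower bound.** Take an integer $A$ as in Lemma 1, and $\eta>0$ with $\sqrt{r_0^2+D\eta^2}\le(r_0+r_1)/2$. Use items $x_v=(r_0,v)$ and probes $p_v=(0,v)$, for $v\in\sqrt{A\rho}\,\mathbb Z^{D-1}\cap[0,\eta]^{D-1}$.

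If $v-w=\sqrt{A\rho}\,z$, then (7) gives $d(x_v,p_w)\ge r_0+A|z|^2\rho$. Apply (10) successively to points at distances $r_0,r_0+\rho,\dots$ from $p_w$, starting at $x_w$ and ending at $x_v$. This gives
$$0<g(x_v,p_w)\le3^{-A|z|^2}g(x_w,p_w).$$
The matrix is diagonally dominant, so $m\ge c\rho^{-(D-1)/2}$.

**Upper bound.** Let $Q=\lceil3\sqrt D/r_0\rceil$. Consider the $DQ$ subtori on which one coordinate equals a given multiple of $1/Q$. On each, place a grid of covering radius at most $\sqrt{r_0\rho}/3$. The union $\mathcal C$ has at most $C\rho^{-(D-1)/2}$ points.

Suppose $r=d(x,p)\ge r_0$. Along the middle third of a shortest segment, some coordinate changes by at least $1/Q$. So the middle third meets one of the subtori. By (8), some centre gives a route of length at most $r+\rho/3$. No route is shorter than $r$, so (5) satisfies
$$e^{-\mu(r+\rho/3)}\le g(x,p)\le|\mathcal C|\,e^{-\mu r}.$$
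If $\mu\rho\ge3\log(3|\mathcal C|)$, this network follows $e^{-\mu r}$ within $\rho/3$ and satisfies (10). This proves Theorem 1.

For Theorem 2(b), concatenate $k$ such codes with rates $\mu_i$, multiplied by $\sqrt{c_i}$. Both properties are preserved under positive sums. ∎

### A.3 Proof of Theorem 2(a)

We first show that the network has a profile. We then show that a substantial convex bend, or many concave bends, would produce a large ladder.

Write $I^t$ for the closed $t$-neighbourhood of $I$. Fix $\beta>0$ with $I^{4\beta}\subset(r_0,r_1)$.

#### A.3.1 Similarity depends only on distance

Let $T_0=\lceil\sqrt D/r_0\rceil$ and $T_1=2T_0+1$. Suppose $r=d(x,p)$ and $r'=d(x',p')$ lie in $[r_0,r_1-\rho]$, with $r'\ge r+T_1\rho$. We claim that
$$h(x',p')\ge h(x,p)+1.\tag{11}$$

Lift $p'-p$ to a vector with coordinates in $[1,2)$, and split it into $T_0$ equal parts. For small $\rho$, each part has length in $[\rho,2r_0]$. Since $D\ge2$, each part is a sum of two vectors of any prescribed lengths $\ell$ and $\ell+\rho$ with $\ell\ge r_0$. Hence there is a path
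$$z_0=x,\quad z_1=p,\quad\dots,\quad z_{T_1}=p',\quad z_{T_1+1}=x'$$
with $d(z_j,z_{j+1})=r+j\rho$ for $j<T_1$. Using $z_j$ as the probe in (10), symmetry gives $g(z_{j-1},z_j)\ge3g(z_j,z_{j+1})$ for $1\le j\le T_1$. This proves (11).

Put $\theta=2T_1\rho$. Let $F$ interpolate $r\mapsto h((r,0,\dots,0),0)$ linearly between the multiples of $\theta/2$ in $[r_0,r_1-\rho]$. Extend it to $\mathbb R$ with slope $1/\theta$.

By (11), all slopes of $F$ are at least $1/\theta$. A pair at distance $r\in I^{3\beta}$ can be compared, by (11), with the nodes in $[r-\theta,r-\theta/2]$ and $[r+\theta/2,r+\theta]$. So $(F,\theta)$ is a profile on $I^{3\beta}$.

Let $k\ge2$ be the least integer with $c_1k\theta^{-(D-1)/2}>m$. Theorem 1 gives $L\ge c$, so $k\le CL$. By Lemma 1, **there is no ladder of size $k$ in $I^{2\beta}$**.

Set
$$\epsilon=800k^2\theta,\qquad H=8\epsilon\log(1/\theta)\le CL^2\rho\log(1/\rho),$$
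where we assume $\log(1/\theta)\ge1$.

If $H>\beta$, enlarge $C$ so that the tolerance in the theorem is at least $1$. The profile bounds $h$ at distances in $I$, so a single exponential with a large rate suffices. From now on, assume $H\le\beta$.

#### A.3.2 The profile is nearly concave

Let $R=F^{-1}$ on $Y=F(I^\beta)$, and let $\underline R$ be its greatest convex minorant there. We claim that
$$\underline R\le R\le\underline R+H.\tag{12}$$

Otherwise, $R$ exceeds one of its chords by more than $H$. So there are $a<\bar r<b$ in $I^\beta$ with $F(\bar r)\le\ell(\bar r-H)$, where $\ell$ is the affine function agreeing with $F$ at $a$ and $b$. Shift the argument of $F$ so that $a=0$; this only adds a constant to the $t_j$ below. Since $F$ increases, $\bar r>H$.

Put
$$W=b+\frac H2,\qquad \mu=\frac{F(b)-F(0)}{W}\ge\frac1{2\theta},\qquad \varphi(r)=\frac{F(r)-F(0)}{\mu}-r .$$
Monotonicity gives $\varphi(r)\ge-r$ on $[0,W]$ and $\varphi\ge0$ on $[b,W]$. Also
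$$\varphi(\bar r)\le(\bar r-H)W/b-\bar r\le-H/2.$$

Let $\psi(r)=\epsilon\log\big(r(W-r)\big)$ on $[\theta,W-\theta]$. This interval contains $\bar r$, and the oscillation of $\psi$ on it is at most $\epsilon\log(1/\theta)=H/8$. Let $r^*$ minimize $\varphi+\psi$ there. Then $\varphi(r^*)<-H/4$, which forces $H/4<r^*<b$. Therefore
$$\Lambda:=\min\{r^*,W-r^*\}\ge H/4,\qquad|\psi'(r^*)|\le\epsilon/\Lambda\le1/2.$$

For $|u|\le\Lambda/2$, the point $r^*+u$ lies in $[\theta,W-\theta]$, and $\psi''(r^*+u)\le-4\epsilon/(9\Lambda^2)$. Minimality of $r^*$ and Taylor's formula for $\psi$ give
$$F(r^*+u)-F(r^*)\ge\mu\Big(\lambda u+\frac{\epsilon u^2}{5\Lambda^2}\Big),\qquad\lambda=1-\psi'(r^*)\in[\tfrac12,\tfrac32].\tag{13}$$

Let $\tau=\Lambda/(2k)$, so that $\tau\ge4\theta$. Define
$$s_i=i\tau,\qquad t_j=r^*-\theta+j\tau,\qquad\alpha_j=\mu\lambda j\tau .$$
For $l=j-i\ne0$, the number $u=l\tau-2\theta$ satisfies $|l|\tau/2\le|u|\le\Lambda/2$. By (13), the left side of (9) is at least
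$$\mu\Big(\frac{\epsilon l^2}{80k^2}-3\theta\Big)=\mu\theta(10l^2-3)\ge2|l|.$$
All $t_j-s_i$ lie in $[0,W]$, which corresponds to a subset of $I^{2\beta}$. This is a ladder of size $k$, a contradiction. So (12) holds.

#### A.3.3 The profile has few linear pieces

For $y<y'$ in $Y$, define the midpoint gap
$$\mathcal J(y,y')=\frac{\underline R(y)+\underline R(y')}2-\underline R\Big(\frac{y+y'}2\Big)=\frac12\int_{(y,y')}\min\{t-y,\,y'-t\}\,d\underline R'(t).$$
It is continuous. The integral shows that it is superadditive over adjacent intervals.

Start from $y_1=\min Y$. Let $y_{i+1}$ be the first point with $\mathcal J(y_i,y_{i+1})=2H$, for as long as such a point exists. Suppose this produces $k$ points. Define
$$t_i=-s_i=\frac{R(y_i)-\theta}2,\qquad\alpha_i=\frac{y_i}2.$$
Then $F(t_i-s_i+\theta)=y_i$, and all $t_j-s_i$ lie in $I^{2\beta}$. For $i\neq j$, put $\bar y=(y_i+y_j)/2$. By (12) and superadditivity,
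$$t_j-s_i-\theta\ge R(\bar y)+2H|i-j|-H-2\theta\ge R(\bar y)+2\theta|i-j|.$$
Hence $F(t_j-s_i-\theta)\ge\bar y+2|i-j|$, which is (9). This is again a contradiction.

So the procedure cuts $Y$ into fewer than $k$ intervals, each with $\mathcal J\le2H$. Let $P$ interpolate $\underline R$ linearly at their endpoints. On each interval, $P-\underline R$ is concave and vanishes at both ends, so it is at most twice its midpoint value. Thus $0\le P-\underline R\le4H$, and (12) gives $|P-R|\le4H$ on $Y$.

The function $R$ is piecewise linear with slopes in $(0,\theta]$. The slopes of $\underline R$ and $P$ lie in the same range. Since $P$ is convex, we may write
$$P(y)=\max_i\frac{y+\log c_i}{\mu_i},\qquad\mu_i\ge1/\theta,$$
with at most $k$ terms. This formula extends $P$ to $\mathbb R$, and $P^{-1}(r)=\min_i(\mu_ir-\log c_i)$.

Let $r=d(x,p)\in I$ and $y=h(x,p)$. The profile gives $|R(y)-r|\le\theta$, so $y\in Y$ and $|P(y)-r|\le5H$. Hence $g$ follows $G_0(r)=\max_ic_ie^{-\mu_ir}$ within $5H$.

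Finally, the sum $G(r)=\sum_ic_ie^{-\mu_ir}$ satisfies
$$G(r+H)\le e^{-H/\theta}G(r)\le G(r)/k\le G_0(r)\le G(r).$$
So $g$ follows $G$ within $6H$. ∎

### A.4 Proof of Proposition 1

Choose $r^*$, $\beta>0$ and $\kappa\in(0,1]$ such that $\kappa\le f'\le1/\kappa$ and $|f''|\ge\kappa$ on $[r^*-3\beta,r^*+3\beta]\subset(r_0,r_1)$. Put $\theta=\rho/\kappa$. Let $F=\mu f$ on this interval, extended with slope $1/\theta$. For small $\rho$, $(F,\theta)$ is a profile on $[r^*-2\beta,r^*+2\beta]$.

Let $\tau=A\sqrt\rho$ and $k=\lfloor\beta/(2\tau)\rfloor$.

- If $f''\ge\kappa$, take $s_i=i\tau$, $t_i=r^*+i\tau$ and $\alpha_i=\mu f'(r^*)i\tau$.
- If $f''\le-\kappa$, take $t_i=-s_i=r^*/2+i\tau$ and $\alpha_i=\frac12\mu f(r^*+2i\tau)$.

In both cases $|t_j-s_i-r^*|\le\beta$. By Taylor's formula, the left side of (9) is at least
$$\mu\Big(\frac{\kappa(i-j)^2\tau^2}2-\frac{2\theta}\kappa\Big)=\mu\rho\Big(\frac{\kappa A^2(i-j)^2}2-\frac2{\kappa^2}\Big).$$
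This exceeds $2|i-j|$ when $A=A(\kappa)$ is large. Lemma 1 gives $m\ge c_f\rho^{-1/2}\rho^{-(D-1)/2}$. ∎

### A.5 Proof of Theorem 3

Write $\delta=1-p_S$. Define
$$Z=\{(x,p):g(x,p)=0\},\qquad u(x,p)=\nu\{y:d(y,p)>d(x,p)\}.$$
If the nearer item has similarity zero, the network errs with probability at least $1/2$. Either item can be the nearer one, so
$$\delta\ge\iint_Zu\,d\nu\,d\nu.\tag{14}$$

**Part (a).** Every $o\in M$ has a radius $r_o>0$ with $\nu(B_{3r_o}(o))\le1/2$. For $x,p\in B_{r_o}(o)$ we then have $u(x,p)\ge1/2$. By compactness, $M$ splits into $N$ Borel cells within which $u\ge1/2$. By (14), the pairs of $Z$ that lie in a common cell have measure at most $2\delta$.

Draw $k$ items. Let $P_j$ be the probability of selecting $x_j$ when it is the probe, so that $kp_I^k=\mathbb E\sum_jP_j$. There are three kinds of index $j$.

1. Those with $g(x_j,x_j)=0$ have $P_j\le1/k$. They contribute at most $1$.
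2. Those with $g(x_i,x_j)=0$ for some $i\ne j$ in the same cell number at most $2k(k-1)\delta$ in expectation.
3. The remaining indices in one cell give a positive matrix $(g(x_i,x_j))$ of rank at most $m$. Normalize its columns to sum to $1$. Its diagonal entries then bound the $P_j$. It has at most $m$ nonzero eigenvalues, all of modulus at most $1$, so its trace is at most $m$.

Adding the three contributions gives
$$p_I^k\le2Nm/k+2(k-1)\delta.$$
Adding items cannot increase the probability of success, so $p_I^n\le p_I^k$ for $k\le n$. Taking $k=\min\{n,\lceil\sqrt{Nm/\delta}\,\rceil\}$, or $k=n$ if $\delta=0$, gives (2).

**Part (b).** Fix $o\in M$. Since spheres have measure zero, $T(x)=\nu(B_{d(x,o)}(o))$ is uniformly distributed. Choose $j$ disjoint blocks of mass $q/j$, and add the term (6) for each.

Let $p$ lie in a block. As $\lambda\to\infty$, we have $g(p,p)\to\infty$, while $g(x,p)$ stays bounded for almost every $x$. Dominated convergence gives $\liminf p_I^n\ge q$.

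A similarity trial is unchanged unless one of the two items shares a block with the probe. This has probability at most $2q^2/j$. ∎

### A.6 Proof of Proposition 2

#### A.6.1 Upper bounds

Draw $m$ centres independently from $\nu$, and define the detour
$$\xi(x,p)=\min_{z\in\mathcal C}\,[d(x,z)+d(z,p)]-d(x,p)\ge0.$$
As $\mu\to\infty$, we have $-\mu^{-1}\log g\to d+\xi$. The limiting error is therefore at most
$$2\,\mathbb P\big(d(x,p)<d(y,p)\le d(x,p)+\xi(x,p)\big).\tag{15}$$
It suffices to bound (15) on average over the centres. We can then fix good centres and a large finite $\mu$.

**Euclidean distance.** Let $r=d(x,p)$, $t>0$ and $s=r+t\le\sqrt D$. Consider the centres giving a detour of at most $t$. If $t\ge r$, they include the ball of radius $t/2$ about $x$. If $t<r$, by (8) they include a tube of length $r/3$ and radius $\sqrt{rt/3}$. On bounded sets the projection to the torus has bounded multiplicity. So in both cases they have measure at least $c\,t^{(D-1)/2}s^{(D+1)/2}$.

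The distance between two random points has density at most $Cr^{D-1}$. Hence (15) is at most
$$C\int_0^{\sqrt D}\!s^{2D-2}\int_0^se^{-cm\,t^{(D-1)/2}s^{(D+1)/2}}dt\,ds\le C\int_0^{\sqrt D}\!s^{2D-2}\min\Big\{s,\;m^{-\frac2{D-1}}s^{-\frac{D+1}{D-1}}\Big\}ds .$$
This is $O(m^{-2}\log m)$ for $D=2$, and $O(m^{-2/(D-1)})$ for $D\ge3$.

**City-block distance.** The distance has bounded density, so (15) is at most $C\,\mathbb E\xi$. The coordinate distances $s_i$ between $x$ and $p$ are independent and uniform on $[0,1/2]$. Put $v=2m^{-1}\log m$. A set of measure at least $v$ contains no centre with probability at most $m^{-2}$.

Any centre in the box spanned by $x$ and $p$ gives detour zero. Therefore
$$\mathbb P(\xi>0)\le\mathbb P\Big(\prod_is_i\le v\Big)+m^{-2}\le Cm^{-1}\log^Dm.$$
Now enlarge every side shorter than $v^{1/D}$ to that length. The new box has measure at least $v$, and any centre in it gives a detour of at most $2Dv^{1/D}$. Thus
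$$\mathbb E\xi\le2Dv^{1/D}\,\mathbb P(\xi>0)+Dm^{-2}\le Cm^{-1-1/D}\log^{D+1}m.$$

#### A.6.2 Lower bounds

Let $\mathcal E(x,p)$ be the error probability given one item $x$ and the probe $p$. Its mean is $\delta=1-p_S$. If $g(x,p)=0$ and $d(x,p)\le1/3$, then $\mathcal E(x,p)\ge c$.

Fix $p$, and let $\pi(x,y)$ be the probability of selecting $y$ over $x$. If $g(x,p)$ and $g(x',p)$ are positive, then
$$\pi(x,x')\le\pi(x,y)+\pi(y,x').$$
Indeed, all three choices can be realized by ranking the similarities after dividing them by independent standard exponential variables. Suppose $d(x,p)<d(x',p)$. Integrating over the shell $S$ of points $y$ at intermediate distances gives
$$\min\Big\{1,\frac{g(x',p)}{g(x,p)}\Big\}\le2\pi(x,x')\le\frac{2\,[\mathcal E(x,p)+\mathcal E(x',p)]}{\nu(S)}.\tag{16}$$

Let $J=\lceil(3m)^{1/(D-1)}\rceil$ and $V=(20J\sqrt D)^{-1}\{1,\dots,J\}^{D-1}$. Independently and uniformly, choose $o\in\mathbb T^D$, a rotation $O$, and $r\in[1/8,1/4]$. Put $x_v=o+O(r,v)$ and $p_v=o+O(0,v)$.

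Each pair $(x_v,p_w)$ has a uniform probe and an independent isotropic displacement. The length of the displacement has bounded density on $[1/8,1/3]$. So the pair has density at most $C$ with respect to $\nu\otimes\nu$, and $\mathbb E\,\mathcal E(x_v,p_w)\le C\delta$.

Call column $w$ of $(g(x_v,p_w))$ *good* if its entries are positive and its diagonal entry exceeds the sum of the others. By (7), the shell about $p_w$ between $x_w$ and $x_v$ has measure at least $c|v-w|^2$. By (16) and Markov's inequality, column $w$ fails to be good with probability at most
$$C\delta|V|+C\delta\sum_{v\ne w}|v-w|^{-2}\le C\delta\,\sigma_m .$$
Here $\sigma_m=m^2$ for $D=2$, $\sigma_m=m\log m$ for $D=3$, and $\sigma_m=m$ for $D\ge4$.

If this bound were at most $1/2$, some realization would have at least $|V|/2>m$ good columns. Their principal submatrix would be positive and invertible, which is impossible. So $\delta\ge c/\sigma_m$. ∎

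### A.7 Proof of Theorem 4

#### A.7.1 The front up to constants

The upper bound in (3) is Theorem 3(a). For the lower bound, Proposition 2 gives a positive network of width $\lfloor m/2\rfloor$ with error at most $\delta/2$. We use the other units in either of two ways.

First, apply Theorem 3(b) with $j=\lfloor m/4\rfloor$ and $q=\min\{1,\sqrt{j\delta}/2\}$. This gives $\mathcal P\ge c\min\{1,\sqrt{m\delta}\}$.

Alternatively, split the torus into $j$ equal cubes, with $cm\le j\le m/2$. Add $\lambda>0$ to $K(x,p)$ whenever $x$ and $p$ share a cube, which takes $j$ units. A similarity trial can get worse only if the farther item lies in the probe's cube. Both items are then within one cube diameter of the probe, which has probability $O(j^{-2})\le\delta/2$. As $\lambda\to\infty$,
$$p_I^n\to\frac jn\Big(1-\big(1-\tfrac1j\big)^n\Big)\ge c\min\{1,m/n\}.$$
The better of the two constructions proves (3).

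#### A.7.2 Attaining the front on the circle

Proposition 2 gives a positive network of width $m_0=\lceil m^{2/3}\rceil$ with error $\delta_0=o(1/m)$. Let $j=\lfloor(m-m_0)/2\rfloor$. Add (6) for $j$ disjoint blocks, each made of two antipodal arcs of length $q/(2j)$. As in A.5, $\liminf_{\lambda\to\infty}p_I^n\ge q$.

In this limit, a similarity trial gets worse only if the nearer item $x$ shares a block with $p$ and $T(x)>T(p)$. On the circle, $u(x,p)=1-2d(x,p)$ is symmetric. So the added error is at most the integral of $u$ over all pairs that share a block.

These pairs have total mass $q^2/j$. Half of that mass lies in opposite arcs, where $u\le1/j$. The limiting error is thus at most
$$\delta_0+\frac{q^2}{2j}\Big(1+\frac1j\Big)=\frac{q^2+o(1)}m,$$
uniformly in $q\in(0,1]$. This proves the lower bound in (4).

#### A.7.3 Optimality on the circle

The exact constant needs a sharp count of silenced pairs. The next lemma uses the standard maximum-volume basis, known in learning theory as a barycentric spanner [19]. Write $t^+=\max\{t,0\}$.

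**Lemma 2.** *Let $A$ be a real $s\times s$ matrix with unit diagonal and rank at most $m$. Let $\Gamma=\sum_{i,j}\min\{1,A_{ij}^+\}$. Then the number of negative entries of $A$ is at least*
$$s^2/m-16\Gamma-4\lceil s/m\rceil\sqrt{m\Gamma}.$$

*Proof.* Let $U$ be a nonempty set of indices. Among the rows in $U$, choose a basis of their span with maximal volume. By Cramer's rule, every row in $U$ is a combination of these with coefficients in $[-1,1]$. Pad the basis to a set $B\subset U$ of size $\min\{m,|U|\}$, using zero coefficients. Then
$$A_{ij}=\sum_{b\in B}c_{ib}A_{bj},\qquad|c_{ib}|\le1\qquad(i\in U).$$

Let $\Gamma_B$ be the contribution of the rows in $B$ to $\Gamma$. Call a column $j\in U$ *quiet* if $\sum_{b\in B}A_{bj}^+\le1/8$. At most $8\Gamma_B$ columns in $U$ are not quiet.

A quiet column has a negative entry in the rows of $B$, since otherwise $1=A_{jj}\le1/8$. Suppose it has exactly one, in row $b$. Then
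$$|A_{ij}-c_{ib}A_{bj}|\le1/8\qquad\text{for all }i\in U,$$
and in particular $c_{jb}A_{bj}\ge7/8$.

Let $U_b$ be the set of such columns. If $i,j\in U_b$ and $c_{ib}\le c_{jb}$, then $c_{ib}A_{bj}\ge7/8$, because $A_{bj}<0$. Hence $A_{ij}\ge3/4$. At least $|U_b|^2/2$ ordered pairs qualify, so $\frac38\sum_b|U_b|^2\le\Gamma$. By Cauchy–Schwarz, $\sum_b|U_b|\le2\sqrt{m\Gamma}$.

Every other quiet column has at least two negative entries in the rows of $B$. So these rows contain at least
$$2\big(|U|-8\Gamma_B-2\sqrt{m\Gamma}\big)$$
negative entries.

Start with all indices, remove $B$, and repeat. There are $\lceil s/m\rceil$ rounds, with disjoint sets $B$. The sizes $|U|$ sum to at least $s^2/(2m)$, and the $\Gamma_B$ sum to $\Gamma$. Adding the bounds proves the lemma. ∎

For a probe with $g(p,p)>0$, define its interference
$$\gamma_p=\int\min\{1,\,g(x,p)/g(p,p)\}\,d\nu(x).$$
Suppose $m\gamma\le1$, and let $E$ be a Borel set on which $g(p,p)>0$ and $\gamma_p\le\gamma$. Sample many points from $\nu$ and keep those in $E$. Apply Lemma 2 to $A_{ij}=K(x_i,x_j)/K(x_j,x_j)$. Negative entries correspond to pairs in $Z$. Divide by the square of the sample size and let it grow. The law of large numbers for averages over pairs gives
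$$m\,(\nu\otimes\nu)(Z\cap E^2)\ge\nu(E)^2-16m\gamma-4\sqrt{m\gamma}\ge\nu(E)^2-20\sqrt{m\gamma}.\tag{17}$$

Now consider any network on the circle, and write $\delta$ for its actual error. We may assume $\delta\le1/m$, since otherwise the upper bound in (4) is trivial. Put $\gamma=(mn)^{-1/2}$, $\zeta=m^{-1/4}$ and $z(p)=\nu\{x:g(x,p)=0\}$. Let
$$Q=\{p:\ g(p,p)>0,\ \gamma_p\le\gamma,\ z(p)\le\zeta\}.$$

**Identification forces $Q$ to be large.** A variable in $[0,1]$ is dominated in convex order by the Bernoulli variable with the same mean. So a probe with $g(p,p)>0$ and $\gamma_p>\gamma$ is identified with probability at most
$$\mathbb E\,\frac1{1+\mathrm{Bin}(n-1,\gamma_p)}\le\frac1{n\gamma_p}\le\sqrt{m/n}.$$
A probe with $g(p,p)=0$ is identified with probability at most $1/n$.

The network guesses when both items are silenced, so $\delta\ge\frac12\int z^2\,d\nu$. Hence $\nu(z>\zeta)\le2m^{-1/2}$. Together,
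$$p_I^n\le\nu(Q)+\sqrt{m/n}+2m^{-1/2}.\tag{18}$$

**A large $Q$ forces errors.** If the nearer item is silenced and the farther one is not, the network errs with certainty. Therefore
$$\delta\ge2\iint_{Z\cap Q^2}(u-\zeta)^+\,d\nu\,d\nu=4\iint_{Z\cap Q^2}(\ell-d)^+\,d\nu\,d\nu,\qquad\ell=\frac{1-\zeta}2.$$
A uniformly random arc $S$ of length $\ell$ contains both $x$ and $p$ with probability $(\ell-d(x,p))^+$. Apply (17) to $E=Q\cap S$, average over $S$, and use Jensen's inequality:
$$m\delta\ge4\,\mathbb E\big[\nu(Q\cap S)^2\big]-80\sqrt{m\gamma}\ge(1-\zeta)^2\nu(Q)^2-80(m/n)^{1/4}.$$
With (18), this gives $p_I^n\le\sqrt{m\delta}+o(1)$, uniformly over networks. This is the upper bound in (4). ∎
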